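# From Expected to Worst-Case Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ullah and Arora (2023) unlearn $n$ adaptive prefix-sum queries in $\mathbb R^d$ exactly, with error $\tilde O(\sqrt d/\rho)$, at a $\rho$ fraction of the query cost of retraining. That cost is an expectation, since an unlucky request triggers retraining. We show that the unlucky case can be removed altogether. We construct an exact unlearning scheme in which, with probability one, every deletion or insertion makes at most $\rho n$ queries and every response has error $\tilde O(\sqrt d/\rho)$. Training makes at most $2n$ queries. The construction also handles $T$ adaptive linear queries, with error $\tilde O(\sqrt{dT}/\rho)$, and gives their rates for smooth and non-smooth stochastic convex optimization with worst-case deletion cost. Two lower bounds show how far this can go. The trade-off for prefix sums is optimal up to logarithmic factors, for errors up to roughly $\sqrt n$. Moreover, if unlearning must reproduce retraining under a fixed seed, then near-linear training forces worst-case cost $\Omega(n)$, even for $d=1$ and error $n^{0.99}$.

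## 1 Introduction

Exact unlearning requires that, after a record is deleted, everything the learner stores be distributed as if it had been trained without that record. For iterative methods, Ullah et al. (2021) and Ullah and Arora (2023) achieve this through total variation (TV) stability. They add noise to the responses, keep the old run when a coupling permits, and resume training otherwise. The cost is small on average, but a single request may cost as much as retraining. We ask whether the same saving can be guaranteed for every request.

**Motivating Example:** The usual way to avoid an occasional expensive rebuild is to serve one run while computing its successor, a little at each request. Exactness creates three difficulties for this plan. First, the progress of the successor counts past requests. Second, the deleted record has influenced both runs, and a rejection test that removes this influence may reject both. Third, if the error is never allowed to exceed a bound, some runs are possible without the record and impossible with it. An exact method must sometimes produce such a run, and has no time to compute it from scratch.

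### 1.1 Our Results and Techniques

**Worst-case unlearning:** Exactness, bounded error and bounded cost can all hold with no failure probability (Theorem 3). Table 1 compares the guarantees.

| Queries | Source | Error | Cost relative to retraining | Bounds hold |
|---|---|---|---|---|
| Prefix-sum | Ullah and Arora | $\tilde O(\sqrt d/\rho)$ | $\tilde O(\rho)$ | in expectation |
| Prefix-sum | Theorem 3 | $\tilde O(\sqrt d/\rho)$ | $\rho$ | always |
| $T$ linear | Ullah and Arora | $\tilde O(\sqrt{dT}/\rho)$ | $O(\rho\sqrt T)$ | in expectation |
| $T$ linear | Theorem 3 | $\tilde O(\sqrt{dT}/\rho)$ | $\rho$ | always |

*Table 1: Errors are for unnormalized sums. In the earlier results, Gaussian noise is calibrated to $\rho$-TV stability.*

**Unlearning by moving a clock:** The learner stores two runs and a uniformly random clock position. As the clock turns, each run grows, is served, and shrinks to nothing. Changing a record moves the clock at most four steps, forwards or backwards. We choose the probabilities of these moves to cancel the influence of the record exactly.

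**Graded stability:** The moves need pointwise bounds on likelihood ratios. Pure differential privacy gives such bounds, but its error is unbounded and scales with $d$ rather than $\sqrt d$ (Hardt and Talwar, 2010). We instead use a sequence of mechanisms, each dominated by the next on every neighbouring dataset. We construct such a sequence online, with bounded error at the Gaussian rate.

**Lower bounds:** For prefix sums with error $1\le\alpha\le c\sqrt n/\log n$ and polynomial training cost, the optimal worst-case deletion cost is $\tilde\Theta(n\min\{1,\sqrt d/\alpha\})$ (Theorems 3 and 5). With a fixed seed and near-linear training, it is $\Omega(n)$ (Theorem 6). Thus equality in distribution is far cheaper than bit-for-bit equality, even when no guarantee is allowed to fail.

### 1.2 Related work

The closest work is Ullah and Arora (2023), whose query classes and cost model we adopt. Nguyen-Tang and Arora (2026) apply that framework to reinforcement learning. Sharding (Bourtoule et al., 2021) has a worst-case cost bound, but each of its runs sees only part of the data. Tavory et al. (2026) keep redundant model instances, which makes a blocking rebuild unlikely but not impossible. Regehr et al. (2026) study the statistical cost of approximate unlearning, a different question. We know of no earlier worst-case saving for exact unlearning of adaptive queries at the Gaussian error rate.

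Unlearning in distribution and unlearning under a fixed seed correspond to weak and strong history independence (Naor and Teague, 2001; Hartline et al., 2005). Buchbinder and Petrank (2003) separated these notions for heaps and queues.

Several of our tools are borrowed. Background rebuilding is classical (Overmars, 1983). The flow in Lemma 1 solves the conservation equation from the theory of stopping rules (Lovász and Winkler, 1995). What we add is a way to realize it in a bounded number of steps. Down-weighting overexposed records is inspired by individual privacy filters (Feldman and Zrnic, 2021), and we combine it with a Doob transform and a martingale of Azéma and Yor (1979). Dagan and Kur (2022) obtain bounded noise under approximate privacy, which does not give pointwise ratios. Sperner-type arguments were used for replicability by Dixon et al. (2023) and Chase et al. (2023).

## 2 Problem Setup and Preliminaries

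Fix a public capacity $n$. A dataset $S$ has at most $n$ distinct records. An ordering of $S$ gives an array $z=(z_1,\dots,z_n)$, padded at the end with blanks.

An oracle returns vectors $p_t(r_{<t},z_i)\in\mathbb R^d$ of Euclidean norm at most one, and returns zero on blanks. Here $r_{<t}$ denotes the earlier responses. The iterates of a learning method are functions of these responses, so its update rules are absorbed into $p_t$. Each oracle evaluation is one *call*.

**Definition 1 (Query classes).** Prefix-sum queries and linear queries are, respectively,
$$q_t=\sum_{i\le t}p_i(r_{<i},z_i)\quad(t\le n),\qquad q_t=\sum_{i\le n}p_t(r_{<t},z_i)\quad(t\le T).$$
A run takes $W=n$ calls in the first case and $W=nT$ in the second. Responses are *$\alpha$-accurate* if $\|r_t-q_t\|\le\alpha$ for all $t$.

A learning algorithm $\mathbf A$ produces a state consisting of a uniformly random ordering of $S$, the responses, and any metadata. An unlearning algorithm $\mathbf U$ takes a state and a record to delete, and produces a new state.

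**Definition 2 (Worst-case scheme).** The pair $(\mathbf A,\mathbf U)$ is an *$(\alpha,Q,U)$-scheme* if the following hold for every oracle, dataset $S$ and record $s\in S$.

1. The states $\mathbf U(\mathbf A(S),s)$ and $\mathbf A(S\setminus\{s\})$ have the same distribution.
2. With probability one, the responses are $\alpha$-accurate.
3. With probability one, $\mathbf A$ makes at most $Q$ calls and $\mathbf U$ makes at most $U$.

The first condition covers the entire state, so all three extend to any sequence of requests fixed in advance.

**Definition 3 (Fixed seed).** A scheme is *fixed-seed* if its only randomness is a seed $\xi$ drawn in advance, and $\mathbf U_\xi(\mathbf A_\xi(S),s)=\mathbf A_\xi(S\setminus\{s\})$ for every $\xi$.

As in Ullah and Arora (2023), cost means the number of calls. Our algorithms also use polynomially many real arithmetic operations and tosses of coins with specified biases. The notation $\tilde O$ hides powers of $\log(ndT)$.

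## 3 Worst-Case Unlearning for Adaptive Query Release

A *mechanism* makes the $W$ calls of a run in order and tosses finitely many coins between them, on a fixed schedule. Each response is a fixed function of the coins tossed so far. The bias of each coin is computed from the earlier coins and the results of earlier calls.

**Definition 4 (Graded stability).** An *$m$-graded mechanism* has one rule for the biases for each grade $a\in\{0,\dots,m\}$, with a common schedule and common response functions. Let $P_{z,a}$ be the law of its coin string on array $z$ at grade $a$. For all $a<m$ and all arrays $z,z'$ differing in at most one entry, we require
$$P_{z,a}\le e^{1/m}P_{z',a+1}\qquad\text{pointwise}.\tag{1}$$
The mechanism is *$\alpha$-accurate* if every string in the support of every $P_{z,a}$ gives $\alpha$-accurate responses for $z$.

Supports may widen as the grade increases, so (1) is compatible with bounded error.

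### 3.1 Learning with Two Staggered Runs

Fix an integer $B\le n$ and an $m$-graded mechanism with $m=30B$. Cut the schedule into $B$ consecutive blocks, each with at most $\lceil W/B\rceil$ calls. A run of *age* $g\in\{0,\dots,4B\}$ consists of its first
$$\ell(g)=\min\{g,\;B,\;4B-g\}$$
blocks. Let $P_z^g$ be the law of the coins in these blocks under $P_{z,2g}$. Ages $0$ and $4B$ both give the empty run, so we read ages modulo $4B$.

**Algorithm 1: Learn**

1. Order $S$ uniformly at random to obtain $z$.
2. Draw the clock position $g$ uniformly from $\mathbb Z_{4B}$.
3. Independently draw $x_1\sim P_z^g$ and $x_2\sim P_z^{g+2B}$.
4. Store $z$, the *configuration* $x=(g,x_1,x_2)$, and the results of the calls in both runs.
5. Output the responses of the run whose age lies in $[B,3B)$.

Exactly one run qualifies in step 5, and it is complete. Write $\pi_z$ for the law of the configuration given $z$.

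### 3.2 Unlearning by Moving the Clock

An *edit* changes one entry of $z$, giving $z'$. It must transport $\pi=\pi_z$ to $\pi'=\pi_{z'}$.

For $0\le g<4B$, draw one string from $P_{z',2g+1}$. Let $\Gamma_g$ be the joint law of its prefixes with $\ell(g)$ and $\ell(g+1)$ blocks. Let $K_g$ be the conditional law of the second prefix given the first, and $R_g$ that of the first given the second. Each kernel appends a block, removes a block, or does nothing. If the conditioning event is null, any appended block uses fair coins.

The forward kernel $K$ advances the clock by one and applies the appropriate $K_g$ to each run independently. The backward kernel $R$ turns the clock back by one, using the $R_g$. Define
$$f=\sum_{s=0}^{4B}(\pi-\pi')K^s,\qquad \pi_i=\pi+\tfrac i4(\pi'-\pi),$$
and let $f_+$ and $f_-$ be the positive and negative parts of $f$.

**Algorithm 2: Edit**

For $i=0,1,2,3$, with current configuration $y$:

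1. With probability $f_+(y)/(4\pi_i(y))$, move to a sample from $K(y,\cdot)$.
2. Otherwise, propose $x\sim R(y,\cdot)$ and move to $x$ with probability
$$\frac{f_-(x)K(x,y)}{\big(4\pi_i(y)-f_+(y)\big)R(y,x)}.$$

Afterwards, keep only $z'$, the final configuration, and the results of its calls on $z'$.

A deletion moves the last record into the vacated position and blanks the last position. An insertion places the new record at a uniform position in $\{1,\dots,|S|+1\}$ and moves any displaced record to the end. These are the updates used by Ullah and Arora, and each consists of at most two edits.

**Theorem 1.** Given an $\alpha$-accurate $30B$-graded mechanism with $B\le n$, Algorithms 1 and 2 give an $(\alpha,\,2W,\,28W/B)$-scheme. Insertions are also exact and obey the same cost bound.

## 4 Prefix-sum and Linear Queries

Both classes reduce to the following problem.

**Definition 5 (Budgeted sums).** There are $J$ scalar sums $\sum_{i\le n}v_{j,i}$, answered in order. The value $v_{j,i}$ depends only on $j$, $i$, $z_i$ and the earlier answers. For every position $i$, record and answer sequence, $\sum_jv_{j,i}^2\le1$.

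We answer each sum with $N$ slightly biased coins, where $N$ is a sufficiently large polynomial in $n,J,m$. Set
$$\lambda=\sqrt{\ln(20m(n+J))},\qquad \sigma=1000m\lambda.$$
The answer to sum $j$ is $A_j=\sigma N^{-1/2}\sum_k b_k$, summed over its coins $b_k\in\{-1,1\}$.

### 4.1 Down-weighting Exposed Records

A large likelihood ratio arises when the noise is strongly correlated with one record's contributions. We track these correlations and fade out such records.

For a coin $k$ belonging to sum $j$, let $c_{k,i}=v_{j,i}/\sqrt N$ for $i\le n$. To track the noise in each answer, also let $c_{k,n+j}=1/\sqrt N$, and let $c_{k,i}=0$ for the other indices $n<i\le n+J$. Thus $\sum_kc_{k,i}^2\le1$ for every $i$.

Fix a piecewise quadratic cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $[-3\lambda,3\lambda]$ and vanishes outside $[-6\lambda,6\lambda]$. Choose it so that $\chi$ and its derivative $\dot\chi$ are both 1-Lipschitz. Starting from $M_{0,i}=0$, define
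$$\mu_k=\frac1\sigma\sum_{i\le n}\chi(M_{k-1,i})c_{k,i},\qquad e_k=b_k-\mu_k,\qquad M_{k,i}=M_{k-1,i}+c_{k,i}e_k.$$
The *base law* is $P_z^\circ(b)=\prod_k(1+b_k\mu_k)/2$. Under it, each $e_k$ has conditional mean zero.

### 4.2 Limiting the Number of Exposed Records

The base law is stable and accurate as long as few records are exposed and the noise is small. We enforce both conditions with one martingale. Let
$$E_{k,i}=\frac1{2(n+J)}\sum_{\pm}\prod_{l\le k}(1\pm\lambda c_{l,i}e_l),\qquad \bar E_{k,i}=\max_{0\le l\le k}E_{l,i}.$$
For $i\le n$, let
$$u_{0,i}=\frac1{n+J+1},\qquad u_{k,i}=u_{k-1,i}+\frac{E_{k,i}-E_{k-1,i}}{(1+\bar E_{k-1,i})^2}.$$
This Azéma–Yor transform is a soft indicator that record $i$ has ever been exposed. The potential
$$\Phi_k=\sum_{i\le n}u_{k,i}+\sum_{i>n}E_{k,i}$$
is a martingale under $P_z^\circ$. Its initial value $\Phi_0\le1$ does not depend on $z$.

**Algorithm 3: Budgeted sums at grade $a$**

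1. Set $\Theta_a=7m+3a$.
2. For each coin $k$ in turn, compute $\Phi_k$ for both values of $b_k$. Choose between them with probabilities proportional to $(1+b_k\mu_k)(\Theta_a-\Phi_k)_+$.

**Theorem 2.** Algorithm 3 satisfies (1). At every grade $a\le m$, with probability one, every answer has error $O(m\log(m(n+J)))$.

Together with Theorem 1, this gives our main result.

**Theorem 3.** For $28/n\le\rho\le1$, there is an $(\alpha,\,2W,\,\rho W)$-scheme with

1. $\alpha=O\big(\sqrt d\,\log^{3/2}(n)\log(nd)/\rho\big)$ for prefix-sum queries;
2. $\alpha=O\big(\sqrt{dT}\,\log(ndT)/\rho\big)$ for linear queries.

It also supports exact insertions with at most $\rho W$ calls each.

The cost and error bounds hold even if the requester sees the state. Indeed, the configuration space is finite, and any execution possible under adaptive requests has positive probability under some fixed request sequence. Exactness is claimed for oblivious requests, as in the earlier work.

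## 5 Applications

Let $\ell(w;s)$ be convex and $G$-Lipschitz on a closed convex set in $\mathbb R^d$ of diameter $D$, with population risk $L$. Suppose the current dataset consists of between $n/2$ and $n$ i.i.d. samples. We use the same base methods as Ullah and Arora: variance-reduced Frank–Wolfe (Zhang et al., 2020) and dual averaging (Nesterov, 2009).

**Theorem 4.** For $28/n\le\rho\le1$, there are exact unlearning algorithms that always use at most $4n$ gradients for training and $2\rho n$ gradients per request. Their expected excess population risks are
$$\tilde O\left((G+HD)D\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\rho}\Big)\right)\qquad\text{and}\qquad \tilde O\left(GD\Big(\frac1{\sqrt n}+\frac{d^{1/4}}{\sqrt{n\rho}}\Big)\right),$$
for $H$-smooth losses and for general losses, respectively.

## 6 Lower Bounds

Both bounds concern prefix sums and use only deletions. They allow unlimited memory and computation. Let $n$ be a multiple of eight, and let $c>0$ be a sufficiently small absolute constant.

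**Theorem 5.** Suppose $Q\ge n$, $\alpha\ge1$ and $\alpha\min\{\alpha,\sqrt d\}\le cn/\log^2Q$. Every $(\alpha,Q,U)$-scheme has
$$U=\Omega\left(\frac n{\log^2Q}\min\Big\{1,\frac{\sqrt d}\alpha\Big\}\right).$$

**Theorem 6.** Let $d=1$ and $\alpha\ge1$. Let $k$ be an integer with $1\le k\le c\min\{\sqrt{n/\alpha},(n/\log n)^{1/3}\}$. Every fixed-seed $(\alpha,Q,U)$-scheme satisfies
$$Q+kU\ge(k+1)n/8.$$
In particular, if $Q=\tilde O(n)$ and $\alpha\le n^{0.99}$, then $U\ge n/16$ for large $n$.

For example, take $d=1$, error $n^{1/3}$ and $2n$ training calls. Theorem 3 gives worst-case deletion cost $\tilde O(n^{2/3})$, Theorem 5 shows that the exponent is optimal, and Theorem 6 shows that a fixed seed raises it to one.

## 7 Conclusion

Occasional retraining is not needed for exact unlearning of adaptive queries. In the query model, the expected guarantee for prefix sums holds in the worst case, where it is optimal up to logarithmic factors. Our construction has large constants and polynomial arithmetic overhead. Obtaining the same worst-case saving in total running time remains open.

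## A Missing Proofs from Section 3

**Proof of Theorem 1.** By Lemmas 1 and 2 below, an edit transports $\pi_z$ to $\pi_{z'}$. Everything else in the state is determined by the array and the configuration.

The new ordering is uniform. Under a deletion, each ordering of the remaining records has exactly $|S|$ preimages. Under an insertion, each new ordering comes from exactly one old ordering and one position. This proves exactness.

The served run lies in the support of some $P_{z,a}$, so it is accurate. Training computes at most two runs. By Lemma 3 and $B\le n\le W$, two edits cost at most $8\lceil W/B\rceil+12W/n\le28W/B$ calls. ∎

### A.1 Lemmas for Unlearning

**Lemma 1 (Transport in four moves).** Let $\pi,\pi'$ be distributions on a finite set, with pointwise minimum $\underline\pi$ and maximum $\bar\pi$. Let $K,R$ be Markov kernels. Suppose that, for some $\gamma\ge1$ and integer $\tau\ge1$ with $\gamma^{\tau+1}\le2$,
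$$\bar\pi(x)K(x,y)\le\gamma\,\underline\pi(y)R(y,x)\quad\text{for all }x,y,\qquad \pi K^\tau=\pi'K^\tau.\tag{2}$$
Then Algorithm 2, with $f=\sum_{s=0}^\tau(\pi-\pi')K^s$, is well defined and transports $\pi$ to $\pi'$.

*Proof.* Summing (2) over $x$ shows that $\pi K$, $\pi'K$ and $\underline\pi K$ are all at most $\gamma\underline\pi$. In particular, $\pi K-\pi'\le(\gamma-1)\underline\pi$. Regrouping terms gives
$$\sum_{s=1}^\tau(\pi-\pi')K^s=\pi K+\sum_{s=1}^{\tau-1}(\pi K-\pi')K^s-\pi'K^\tau\le\Big(\gamma+(\gamma-1)\sum_{s=1}^{\tau-1}\gamma^s\Big)\underline\pi=\gamma^\tau\underline\pi.$$
The same holds with $\pi$ and $\pi'$ exchanged. Adding the term $s=0$, we obtain
$$f_+\le(\pi-\underline\pi)+2\underline\pi,\qquad f_-\le(\pi'-\underline\pi)+\gamma^\tau\underline\pi\le\gamma^\tau\pi'.$$

For $i\le3$ we have $4\pi_i\ge4\underline\pi+(\pi-\underline\pi)$, so $4\pi_i-f_+\ge2\underline\pi$. By (2), also $f_-(x)K(x,y)\le2\underline\pi(y)R(y,x)$. Hence both probabilities in Algorithm 2 are at most one, and each numerator vanishes whenever its denominator does.

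Suppose the current law is $\pi_i$. Forward moves carry mass $f_+(x)K(x,y)/4$ from $x$ to $y$. Backward moves carry mass $f_-(x)K(x,y)/4$ from $y$ to $x$. The law therefore changes by $(fK-f)/4$. By telescoping and the second part of (2), this equals $(\pi'-\pi)/4$. The new law is $\pi_{i+1}$, and $\pi_4=\pi'$. ∎

**Lemma 2.** The kernels of Section 3.2 satisfy the hypotheses of Lemma 1 with $\gamma=e^{4/m}$ and $\tau=4B$.

*Proof.* Inequality (1) passes to prefixes by summation. Apply it from grade $2g$ to $2g+1$, and then from $2g+1$ to $2g+2$. For any $\tilde z,\hat z\in\{z,z'\}$, this gives
$$P_{\tilde z}^g(x)K_g(x,y)\le e^{1/m}\Gamma_g(x,y)\le e^{2/m}P_{\hat z}^{g+1}(y)R_g(y,x).$$
Multiplying over the two runs gives the first part of (2), since the clock is uniform.

Within $4B$ forward steps, each run becomes empty. The resulting law thus depends only on the initial clock position, which is uniform under both $\pi$ and $\pi'$. This gives the second part. Finally, $\gamma^{\tau+1}\le e^{20B/m}=e^{2/3}<2$. ∎

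**Lemma 3.** An edit can be implemented with at most $4\lceil W/B\rceil+6W/n$ calls.

*Proof.* We first show that $(\pi K^s)(y)$ and $(\pi'K^s)(y)$ are determined by the calls along the two runs of $y$, evaluated on $z$ and on $z'$. Given the clock, the runs evolve independently. Each quantity is therefore $1/(4B)$ times one factor per run.

Take a run of current age $g$ and trace it back $\min\{s,g\}$ steps, to the start or to its last visit to age zero. During these steps, every extension precedes every truncation. The discarded blocks come after all retained blocks, so they sum out. The factor is thus a product of conditional probabilities of the retained coins, each under a known rule. These probabilities use only calls along the retained run.

Consequently, all probabilities in Algorithm 2 can be computed from the calls along the current and proposed configurations. Evaluating the new entry on the two stored runs costs at most $2W/n$ calls. Each of the four moves or proposals appends at most one block, because the two ages differ by $2B$. Such a block costs at most $\lceil W/B\rceil$ calls on $z'$, and at most $W/n$ more for the old entry. ∎

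## B Missing Proofs from Section 4

**Proof of Theorem 3.** Take $B=\lceil28/\rho\rceil$ and $m=30B$. By Theorem 1, it suffices to give an accurate $m$-graded mechanism.

For linear queries, divide each contribution by $\sqrt T$ and answer the coordinates one at a time. These are $J=dT$ budgeted sums. After rescaling, Theorem 2 gives Euclidean error $O(\sqrt{dT}\,m\log(ndT))$.

For prefix sums, use the dyadic intervals of Dwork et al. (2010). After call $t$, answer the $d$ coordinates of the sum over $(t-2^\nu,t]$, where $2^\nu$ is the largest power of two dividing $t$. Let $h=1+\lfloor\log_2n\rfloor$. Each position lies in at most $h$ of these intervals, so division by $\sqrt h$ gives $J=dn$ budgeted sums. Each prefix is a disjoint union of at most $h$ intervals already answered. Its error is therefore $O(h^{3/2}\sqrt d\,m\log(nd))$. ∎

**Additional notation:** Below, $o(1)$ denotes a quantity bounded by $\mathrm{poly}(n,J,m)/\sqrt N$, uniformly over arrays, queries and coin strings. We choose $N$ large enough to absorb all such terms. In particular, $\mu_k=o(1)$, $e_k^2=1+o(1)$, and
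$$|\lambda c_{k,i}e_k|\le\zeta:=2\lambda/\sqrt N.$$
A subscript $*$ denotes the final step. A record $i\le n$ is *exposed* if $|M_{k,i}|\ge2\lambda$ for some $k$. Primes denote quantities computed on $z'$ with the same coin string.

**Proof of Theorem 2.** Let $h_k=\Theta_a-\Phi_k$. Under the base law, the conditional mean of $(h_k)_+$ is at least $h_{k-1}$. Equality holds if both candidate values of $h_k$ are nonnegative. Since $h_0>0$, Algorithm 3 is well defined and keeps $\Phi_k<\Theta_a\le10m$ throughout. Multiplying its transition probabilities along a string $b$ in its support gives
$$P_{z,a}(b)\le P_z^\circ(b)\,\frac{\Theta_a-\Phi_*}{\Theta_a-\Phi_0}.\tag{3}$$
Moreover, (3) is an equality for any string along which both candidates are always positive.

*Accuracy.* By definition,
$$A_j=\sigma M_{*,n+j}+\frac1N\sum_{k\text{ in sum }j}\ \sum_{i\le n}\chi(M_{k-1,i})v_{j,i}.$$
By Lemma 4, $|M_{*,n+j}|<2\lambda$ and at most $40m$ records are exposed. All other records always have weight one. Since $|v_{j,i}|\le1$, the error is at most $2\lambda\sigma+40m=O(m\lambda^2)$.

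*Stability.* Fix $a<m$ and $b$ with $P_{z,a}(b)>0$. By Lemma 5,
$$\Phi_k'\le\Phi_k+2<\Theta_{a+1}-1\qquad\text{for all }k.$$
By Lemma 4(c), either value of the next coin changes $\Phi'$ by $o(1)$. So both candidates are always positive at grade $a+1$ on $z'$, and (3) is an equality there. Also $\Theta_a-\Phi_*\le\Theta_{a+1}-\Phi_*'$. Using Lemma 5 again,
$$\frac{P_{z,a}(b)}{P_{z',a+1}(b)}\le e^{1/(2m)}\,\frac{\Theta_a+3-\Phi_0}{\Theta_a-\Phi_0}\le e^{1/(2m)}\Big(1+\frac3{6m}\Big)\le e^{1/m}.\qquad∎$$

### B.1 Lemmas for Graded Stability

Let $\psi(E,\bar E)=(E+\bar E^2)/(1+\bar E)^2$. For $0<E\le\bar E$, this lies in $(0,1)$. It is at least $1/4$ when $\bar E\ge1$.

**Lemma 4.** The following hold on every coin string.

(a) If $|M_{k,i}|\ge2\lambda$, then $E_{k,i}\ge10m$.

(b) For $i\le n$, we have $0\le u_{k,i}-\psi(E_{k,i},\bar E_{k,i})\le\zeta$.

(c) $|\Phi_k-\Phi_{k-1}|\le\zeta(n+\Phi_{k-1})$.

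In particular, every term of $\Phi_k$ is positive, and at most $4\Phi_*$ records are exposed.

*Proof.* (a) Use $\ln(1+t)\ge t-\frac23t^2$ for small $|t|$, together with $e_l^2\le3/2$ and $\sum_lc_{l,i}^2\le1$. This gives
$$E_{k,i}\ge\frac{\exp(\lambda|M_{k,i}|-\lambda^2)}{2(n+J)},$$
which is at least $10m$ when $|M_{k,i}|\ge2\lambda$.

(b) The difference is zero initially, and it changes only when the running maximum does. Suppose the maximum rises from $y$ to $\tilde y$. Each step multiplies $E$ by a factor in $[1-\zeta,1+\zeta]$, so $\tilde y-y\le\zeta y$. The difference increases by
$$\psi(\tilde y,y)-\psi(\tilde y,\tilde y)=\frac{(\tilde y-y)^2}{(1+y)^2(1+\tilde y)}\le\zeta\Big(\frac1{1+y}-\frac1{1+\tilde y}\Big).$$
These increments are nonnegative, and their bounds telescope to at most $\zeta$.

(c) In one step, each $E_{k-1,i}$ changes by at most $\zeta E_{k-1,i}$. Hence each $u_{k-1,i}$ changes by at most $\zeta$. Summing gives the claim.

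Finally, (a) and (b) show that every exposed record has $u_{*,i}\ge1/4$. ∎

**Lemma 5.** Let $z,z'$ agree outside position $i_0$. Let $b$ be a string with $\Phi_k<10m$ for all $k$. Then
$$\Phi_k'\le\Phi_k+2\quad\text{for all }k,\qquad P_z^\circ(b)\le e^{1/(2m)}P_{z'}^\circ(b).$$

*Proof.* The answers depend only on $b$, so $c_{k,i}=c_{k,i}'$ for $i\ne i_0$. Let $F$ be the set of records other than $i_0$ that are exposed on $z$. By Lemma 4, $|F|\le40m$. Put $\Delta=3/\sigma$, so that $|F|\Delta\le0.12$.

*Step 1: the biases stay close.* We prove by induction on $k$ that
$$\Big(\sum_{l\le k}(\mu_l-\mu_l')^2\Big)^{1/2}\le\Delta.\tag{4}$$
By Cauchy–Schwarz, (4) implies that, for $i\ne i_0$,
$$|M_{k,i}-M_{k,i}'|\le\sum_{l\le k}|c_{l,i}(e_l-e_l')|\le\Delta.\tag{5}$$
Assume these bounds through step $k-1$. Since $\Delta\le\lambda$, records outside $F\cup\{i_0\}$ have weight one on both arrays through step $k$. The two weights of a record in $F$ differ by at most $\Delta$. Each version of record $i_0$ contributes a sequence of Euclidean norm at most one. By the triangle inequality, the left side of (4) is at most $(2+|F|\Delta)/\sigma\le\Delta$.

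*Step 2: the potentials stay close.* The function $\ln(1+t)$ is 2-Lipschitz on $[-\zeta,\zeta]$. By (5), for $i\ne i_0$, the values $E_{k,i}$ and $E_{k,i}'$ are within a factor $e^{2\lambda\Delta}$ of each other. So are their running maxima. Hence the corresponding values of $\psi$ are within a factor $e^{8\lambda\Delta}$. Using Lemma 4(b), and $\psi\le1$ for record $i_0$, we get
$$\Phi_k'\le e^{8\lambda\Delta}\Phi_k+1+n\zeta\le\Phi_k+2.$$
The last inequality uses $8\lambda\Delta=0.024/m$ and $\Phi_k<10m$.

*Step 3: the likelihoods stay close.* Expand the logarithms to second order. Since $\sum_k(|\mu_k|^3+|\mu_k'|^3)=o(1)$,
$$\ln\frac{P_z^\circ(b)}{P_{z'}^\circ(b)}=\sum_ke_k(\mu_k-\mu_k')+\frac12\sum_k(\mu_k-\mu_k')^2+o(1).\tag{6}$$
Define $I_i=\sum_k\chi(M_{k-1,i})c_{k,i}e_k$. Only records in $F\cup\{i_0\}$ contribute to the first sum in (6). In each such record's primed term, replacing $e_k$ by $e_k'$ changes the sum by at most $\Delta$, by (4). Therefore
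$$\sigma\Big|\sum_ke_k(\mu_k-\mu_k')\Big|\le\sum_{i\in F\cup\{i_0\}}\big(|I_i-I_i'|+\Delta\big).$$

Let $X(t)=\int_0^t\chi$, so that $|X|\le6\lambda$. Apply Taylor's formula to each increment of $X(M_{k,i})$. Since $\sum_k|c_{k,i}e_k|^3=o(1)$ and $e_k^2=1+o(1)$,
$$I_i=X(M_{*,i})-\frac12\sum_k\dot\chi(M_{k-1,i})c_{k,i}^2+o(1).$$
The same identity holds on $z'$. It gives $|I_{i_0}|,|I_{i_0}'|\le7\lambda$. For $i\in F$, it gives $|I_i-I_i'|\le\frac32\Delta+o(1)$, by (5) and the Lipschitz bounds on $X$ and $\dot\chi$. Thus (6) is at most
$$\frac{14\lambda+\Delta+\frac52|F|\Delta}\sigma+\frac{\Delta^2}2+o(1)\le\frac{15\lambda}\sigma\le\frac1{2m}.\qquad∎$$

## C Missing Proofs from Section 5

**Proof of Theorem 4.** Apply Theorem 3 for prefix sums, with $\alpha=\tilde O(\sqrt d/\rho)$. Given the clock, the served run is distributed as an execution of Algorithm 3. In that execution, the responses before round $t$ use only $z_1,\dots,z_{t-1}$. So $z_t$ is a fresh sample for each $t\le|S|$. Each call below uses at most two gradients. Let $w^*$ minimize $L$, and fix a feasible $w_0=w_1$.

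*Smooth losses.* Put $\bar G=G+HD$ and use
$$p_t=\frac{t\nabla\ell(w_t;z_t)-(t-1)\nabla\ell(w_{t-1};z_t)}{\bar G},\qquad w_{t+1}=w_t+\frac{v_t-w_t}{t+1},$$
where $v_t$ minimizes $\langle r_t,v\rangle$ over the feasible set. Since $\|w_t-w_{t-1}\|\le D/t$, we have $\|p_t\|\le1$.

The process $\bar Gq_t-t\nabla L(w_t)$ is a martingale with second moment at most $t\bar G^2$. Hence $\varepsilon_t=\|\bar Gr_t/t-\nabla L(w_t)\|$ satisfies $\mathbb E\varepsilon_t\le\bar G(t^{-1/2}+\alpha/t)$. Let $\delta_t=L(w_t)-L(w^*)$. Convexity and the choice of $v_t$ give $\langle\nabla L(w_t),v_t-w_t\rangle\le-\delta_t+D\varepsilon_t$. By smoothness,
$$(t+1)\delta_{t+1}\le t\delta_t+D\varepsilon_t+\frac{HD^2}{2(t+1)}.$$
Summing over $t\le|S|$ and using $\delta_1\le GD$ proves the bound for $w_{|S|+1}$.

*General losses.* Use $p_t=\nabla\ell(w_t;z_t)/G$ and $w_{t+1}=\Pi(w_1-\eta Gr_t)$, where $\Pi$ is Euclidean projection. Let $\bar w_1=w_1$ and $\bar w_{t+1}=\Pi(w_1-\eta Gq_t)$. The regret bound for dual averaging, which holds for any vectors $p_t$ of norm at most one, is
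$$\sum_{t\le|S|}\langle Gp_t,\bar w_t-w^*\rangle\le\frac{D^2}{2\eta}+\eta G^2|S|.$$
Also $\|w_t-\bar w_t\|\le\eta G\alpha$. By convexity, the average iterate has expected excess risk at most $D^2/(2\eta|S|)+\eta G^2(1+\alpha)$. Take $\eta=D/(G\sqrt{n(1+\alpha)})$. ∎

## D Missing Proofs from Section 6

**The instance:** Take $k\le n/4$ disjoint segments of $\lfloor n/(4k)\rfloor$ consecutive rounds each, within the first $n/4$ rounds. There are $s$ records of each type $(i,j)\in[d]\times[k]$. There are also $n/2$ dummy records, which are never deleted. The oracle returns the $i$-th basis vector on a record of type $(i,j)$ in segment $j$, and zero otherwise. It ignores the history, but the scheme must also be correct on oracles that do not.

Let $Y_{ij}$ count the records of type $(i,j)$ placed in segment $j$, and put $\beta=s/(8k)$. If the type is absent, then $Y_{ij}=0$. If all $s$ of its records are present, then $Y_{ij}$ is hypergeometric with mean at least $\beta$.

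The *trunk* of a response sequence is $(r_1,\dots,r_{n/4})$ with all coordinates rounded down. A call with $t>n/4$ *belongs to* the trunk of its history. From a trunk, decode $\hat x_{ij}=1$ if coordinate $i$ increases by more than $\beta/4$ across segment $j$, and $\hat x_{ij}=0$ otherwise, taking $r_0=0$. Before rounding, the increase across segment $j$ is within Euclidean distance $2\alpha$ of $(Y_{ij})_i$. Rounding changes each coordinate of the increase by less than one.

**Lemma 6.** Let $\alpha<n/16$. Consider training on this instance followed by a fixed sequence of deletions. With probability one, whenever responses are output, at least $n/8$ of the calls made so far belong to their trunk.

*Proof.* Suppose not. There are countably many trunks. So there are a trunk $\theta$ and a set $I$ of $n/8$ rounds in $(n/4,n/2]$ for which the following has positive probability: the output is accurate, its trunk is $\theta$, and no call at a round in $I$ belongs to $\theta$.

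Change the oracle to return the first basis vector on all non-blank calls at rounds in $I$ that belong to $\theta$. On the event above, the execution is unchanged, but $q_{n/2}$ moves by $n/8>2\alpha$. This contradicts accuracy for the changed oracle. ∎

**Proof of Theorem 5.** By using fewer coordinates, we may replace $d$ by $\min\{d,\lfloor\alpha^2\rfloor\}$. Set
$$k=\lceil4\ln(2Q)\rceil,\qquad\beta=\lceil200\alpha/\sqrt d\rceil,\qquad s=8k\beta.$$
The hypothesis ensures that $dks\le n/2$ and $\alpha<n/16$. For $x\in\{0,1\}^{d\times k}$, let $S_x$ contain the dummies and all records of the types with $x_{ij}=1$.

A bit can be decoded incorrectly in two ways. First, a present type may have $Y_{ij}<\beta/2$, which has probability at most $4/\beta$ by Chebyshev's inequality. Second, the unrounded increase may err by at least $\beta/8$ in that coordinate. This happens for at most $(16\alpha/\beta)^2$ coordinates per segment. So the expected fraction of incorrect bits is below $1/20$.

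By averaging and Markov's inequality, there are a row $i$ and values of the other rows with the following property. When row $i$ is uniform, it is decoded with at most $k/10$ errors with probability at least $1/2$.

Train with row $i$ equal to all ones. Then reach an independent uniform row by at most $ks$ deletions. By exactness, the final output has the decoding property above.

Suppose that $ksU<n/8$. By Lemma 6, some training call belongs to the final trunk. Training touches at most $Q$ trunks, and these are independent of the random row. Each decodes to within distance $k/10$ of that row with probability at most $e^{-0.32k}$, by Hoeffding's inequality. Since $Qe^{-0.32k}<1/2$, this is a contradiction. Therefore $U\ge n/(64k^2\beta)$, which is the stated bound. ∎

**Proof of Theorem 6.** We use the cubical Sperner lemma of Kuhn (1960) in the following form. Suppose a labelling $\phi:\{0,\dots,s\}^k\to\{0,1\}^k$ satisfies $\phi_j(x)=0$ when $x_j=0$, and $\phi_j(x)=1$ when $x_j=s$. Then there are grid points $x^0,\dots,x^k$, each obtained from its predecessor by adding a basis vector, whose labels are pairwise distinct. (Their numbers of leading zeros take all the values $0,\dots,k$.)

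Take $d=1$ and $s=\lfloor n/(2k)\rfloor$, so that $\beta\ge n/(32k^2)$. For a grid point $x$, let $S_x$ contain the dummies and the first $x_j$ records of each type $j$. If $x_j=s$, the Chernoff bound for sampling without replacement (Hoeffding, 1963) gives $\Pr[Y_j<\beta/2]\le e^{-\beta/8}$. The restriction on $k$ ensures that
$$k(s+1)^ke^{-\beta/8}<1,\qquad\beta/4>2\alpha+1,\qquad\alpha<n/16.$$

Hence, with positive probability over the seed, $Y_j\ge\beta/2$ simultaneously for all $x$ and $j$ with $x_j=s$. There are finitely many datasets and deletion sequences. We can therefore fix such a seed for which accuracy, the cost bounds and Lemma 6 hold for all of them.

Label each $x$ by the bits decoded from $\mathbf A_\xi(S_x)$. This labelling satisfies Kuhn's boundary conditions. Take the resulting points $x^0,\dots,x^k$, train on $S_{x^k}$, and descend to $S_{x^0}$ by $k$ deletions. Because the seed is fixed, the successive states are exactly $\mathbf A_\xi(S_{x^k}),\dots,\mathbf A_\xi(S_{x^0})$.

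These states have distinct labels and hence distinct trunks. By Lemma 6, at least $n/8$ calls belong to each trunk, and no call belongs to two. Thus $Q+kU\ge(k+1)n/8$. ∎
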